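# Optimal Robustness to Adversarial Corruption for Every Class of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice in which loss vectors from a known set are drawn i.i.d. from an unknown distribution, and an adaptive adversary replaces $C$ of them. For $N$ unstructured experts with gap $\Delta$, Ito (2021) showed that the optimal regret is of order $R+\sqrt{CR}$, where $R=\log N/\Delta$, and asked whether this form extends to other problems. We show that it fails in general and determine what replaces it. For binary losses with VC dimension $d$ and Littlestone dimension $L$, one algorithm, given none of $T,C,\Delta$, has regret
$$O\Big(\min\Big\{\sqrt{dT},\ \tfrac d\Delta+\sqrt{\tfrac{dC}{\Delta}}\Big\}+\min\{C,\sqrt{LC}\}\Big).$$
Every term is necessary. In particular, the minimax regret of online classification with $C$ corrupted rounds is $\Theta(\sqrt{dT}+\min\{C,\sqrt{LC}\})$ for every finite class and every $T\ge d$, with absolute constants. We also determine the optimal regret up to logarithmic factors under a margin condition, and for every symmetric set of real-valued losses.

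## 1 Introduction

In the expert problem, a player picks a distribution $p_t$ over $N$ experts in each round $t$ and then sees a loss vector $\ell_t\in[0,1]^N$. The regret and its expectation are
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t^\top p_t-\min_{i\in[N]}\sum_{t=1}^T\ell_{ti},\qquad R_T=\mathbf E[\mathrm{Reg}_T].\tag{1}$$
When the experts are classifiers or vertices of a polytope, only some loss vectors can occur, and $\log N$ is then a poor measure of difficulty. For binary classification, two theories give the right measures. With i.i.d. data, the optimal regret is $\Theta(\sqrt{dT})$, where $d$ is the VC dimension. With adversarial data it is $\Theta(\sqrt{LT})$, where $L$ is the Littlestone dimension (Ben-David et al., 2009; Alon et al., 2021). The ratio $L/d$ can be arbitrarily large.

Between these regimes lie i.i.d. sequences with $C$ corrupted rounds. For unstructured experts, Ito (2021) proved the tight bound $R+\sqrt{CR}$, where $R$ is the optimal regret without corruption. He asked whether the same relation holds for other problems, including online linear optimization. For a structured problem, a more basic question comes first: which dimension governs the regret once some rounds are corrupted?

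Our answer is that the two dimensions enter additively. The VC dimension is charged for the horizon and the gap. The Littlestone dimension is charged only for the corrupted rounds, although the player is never told which rounds these are. Table 1 lists the results, using
$$\phi(n,k)=\min\{n,\sqrt{nk}\}.$$

**Table 1.** Regret with corruption level $C$, for large $T$. Here $V(T,C)$ is the minimax regret, and $\tilde O$ hides powers of $\log T$.

| Problem setting | Upper bound | Lower bound |
|---|---|---|
| $N$ experts, gap $\Delta$ | $O\big(\frac{\log N}\Delta+\sqrt{\frac{C\log N}\Delta}\big)$ (Ito, 2021) | Matching (Ito, 2021) |
| Binary losses | $O\big(\sqrt{dT}+\phi(C,L)\big)$ [Theorem 1] | Matching for every symmetric loss set [Theorem 4(a)] |
| Binary losses, gap $\Delta$ | $O\big(\frac d\Delta+\sqrt{\frac{dC}\Delta}+\phi(C,L)\big)$ [Theorem 1] | Matching for some loss set, for all orders of $d,L$ [Theorem 4(c)] |
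| Binary losses, margin $\Delta$ | $\tilde O\big(\frac d\Delta+\sqrt{\frac{dC}\Delta}+\phi(C,L)\big)$ [Theorem 2] | Matching up to logarithms for every symmetric loss set [Theorem 4(b)] |
| Symmetric real losses | $\tilde O\big(1+V(T,0)+V(C,C)\big)$ [Corollary 1] | $\max\{V(T,0),V(C,C)\}$ [Theorem 4(a)] |

Existing methods give two baselines. Covers built from past data yield $\tilde O(\sqrt{dT}+C)$, and worst-case algorithms yield $O(\sqrt{LT})$. Theorem 1 improves polynomially on their minimum. For $d=1$, $L=T^{1/2}$ and $C=T^{3/4}$, both baselines are of order $T^{3/4}$, while the optimal regret is $T^{5/8}$.

The results also answer Ito's question negatively. There are linear problems with $R=O(1)$ in which $C$ corruptions cost $\Omega(C)$. The missing term $\phi(C,L)$ is the value of a fully adversarial game of $C$ rounds.

The main proof has two parts. The first is a maximal inequality for corrupted sequences (Proposition 1). We approximate the best expert by nets built from past data, and *mark* the loss vectors on which these approximations are likely, given the past, to be wrong. Only $O(C)$ rounds are marked in expectation, and they form a short adversarial game. On unmarked rounds the variance is small enough for chaining. The second part is a restart scheme that alternates learning with following the leader. It removes all prior knowledge and gives the gap-dependent bound without a logarithmic loss. The algorithms rely on the minimax theorem, and we make no claim of efficiency.

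## 2 Related work

Lykouris et al. (2018) introduced adversarial corruptions for bandits, and Amir et al. (2020) studied them for experts. Ito (2021) obtained the square-root dependence through the self-bounding technique of Zimmert and Seldin (2021). We reuse his argument for second-order bounds in Theorem 2 and his gap-shrinking attack in Theorem 4. Bounds of the form $R+\sqrt{CR}$ are now known for many feedback models (Dann et al., 2023). For linear bandits, Zhao and Tan (2026) show that the instance-optimal stochastic constant does not control the coefficient of $\sqrt C$. Sachs et al. (2022) obtain an additive $\sqrt C$ term for smooth convex losses in Euclidean space, where the stochastic and adversarial worst-case rates have the same order.

For general classes, we use the minimax duality and sequential symmetrization of Abernethy et al. (2009) and Rakhlin et al. (2011). Those tools are most direct when the clean distribution is known. With an unknown distribution and no corrupted features, Lazaric and Munos (2009) obtained $O(\sqrt{dT\log T})$ regret from covers rebuilt in epochs, a device we borrow. This hybrid model was developed further by Wu et al. (2022), Wu and Szpankowski (2026), and Buzaglo and Hazan (2026).

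Other intermediate models constrain the adversary's distribution in every round (Blanchard et al., 2026), or let the learner abstain on injected examples (Goel et al., 2023). Our marked sets resemble abstention regions, but they occur only in the analysis. We know of no earlier determination of the minimax regret for general classes as a function of the corruption level.

## 3 Problem setting

The player knows a finite set $\mathcal Z\subseteq[0,1]^N$ containing all loss vectors. None of our bounds depends on $N$ or $|\mathcal Z|$. We view each expert $h$ as the coordinate function $z\mapsto z_h$ on $\mathcal Z$, and write $\mathcal H$ for the set of experts. The mean of a function $g$ under a distribution $P$ is $Pg$. We call $\mathcal Z$ *binary* if $\mathcal Z\subseteq\{0,1\}^N$, and *symmetric* if $\mathbf 1-z\in\mathcal Z$ for all $z\in\mathcal Z$.

**Definition 1 (Corruption level).** An environment has an unknown distribution $\mathcal D$ on $\mathcal Z$. In round $t$, a clean vector $\ell'_t\sim\mathcal D$ is drawn independently of the past. The adversary sees the past, $p_t$ and $\ell'_t$, and chooses $\ell_t\in\mathcal Z$. Let $\hat C=\#\{t\le T:\ell_t\ne\ell'_t\}$. The environment has *level $C$* if $\mathbf E\hat C\le C$. The minimax value of $R_T$ over level-$C$ environments is $V(T,C)$.

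Thus $V(T,0)$ is the stochastic value and $V(T,T)$ is the adversarial value.

**Definition 2 (Gap and margin).** The distribution $\mathcal D$ has *gap* $\Delta\in(0,1]$ if some expert $h^\circ$ satisfies $\mathcal Dh-\mathcal Dh^\circ\ge\Delta$ for all $h\ne h^\circ$. For binary losses, it has *margin* $\Delta$ if some $h^\circ$ satisfies $\mathcal Dh-\mathcal Dh^\circ\ge\Delta\,\mathcal D|h-h^\circ|$ for all $h$.

The margin condition is weaker and includes Massart noise.

**Definition 3 (Dimensions).** A tree of depth $n$ assigns a point $z(\sigma_{<t})\in\mathcal Z$ and a number $s(\sigma_{<t})$ to each sign string $\sigma_{<t}$ with $t\le n$. It is *$\alpha$-shattered* if, for every $\sigma\in\{\pm1\}^n$, some $h$ satisfies
$$\sigma_t\big(h(z(\sigma_{<t}))-s(\sigma_{<t})\big)\ge\alpha/2\quad\text{for all }t.$$
Let $L_\alpha$ be the largest depth of such a tree. Let $d_\alpha$ be the largest depth when $z$ and $s$ depend only on $t$. For binary $\mathcal Z$ and $0<\alpha\le1$, these are the Littlestone dimension $L$ and the VC dimension $d$.

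We have $d\le L\le\log_2N$, and we assume $d\ge1$.

**Example 1 (Classification).** For a finite class of classifiers $f$, an example $(x,y)$ gives the loss vector $(\mathbb 1[f(x)\ne y])_f$. The resulting set is binary and symmetric. Its dimensions are those of the class.

**Example 2 (Online linear optimization).** A linear problem over a polytope is an expert problem on its vertices. A finite, centrally symmetric set of linear losses gives a symmetric $\mathcal Z$ after rescaling.

**Remark 1.** For binary losses, $\hat C=\sum_t\|\ell_t-\ell'_t\|_\infty$, which is the measure of Lykouris et al. (2018). Like Ito (2021), we evaluate the player on the corrupted losses. His upper bound concerns pseudo-regret, which is at most $R_T$, and holds for real losses in the broader self-bounding regime. For binary losses under Definition 1, Theorem 1 implies his rate.

The notation $\lesssim$ hides absolute constants. The function $\phi(n,k)$ is nondecreasing and concave in $n$. It satisfies $\phi(n+n',k)\le\phi(n,k)+n'$, and $\phi(an,bk)\le a\sqrt b\,\phi(n,k)$ for $a,b\ge1$.

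## 4 Regret upper bound

### 4.1 Known results and basic tools

We use the following published results. The first three concern binary losses.

- **(K1)** On $n$ points, $\mathcal H$ has at most $(e\max\{1,n/d\})^d$ patterns (Sauer, 1972). Experts that pairwise disagree on more than an $\varepsilon$ fraction of a sample number at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995). Also, $\mathbf E\max_h|\sum_{t\le n}(h(\ell'_t)-\mathcal Dh)|\lesssim\sqrt{dn}$ (see Boucheron et al., 2013, Chapter 13).
- **(K2)** For each $n$, there are at most $\sum_{k\le L}\binom nk$ maps from finite sequences to $\{0,1\}$ with the following property. For every $h$ and $y_1,\dots,y_n$, one of them sends $y_{1:s}$ to $h(y_s)$ for all $s\le n$ (Ben-David et al., 2009).
- **(K3)** If each point $y_s$ is chosen before a fresh fair sign $\sigma_s$ is drawn, then $\mathbf E\max_h|\sum_{s\le n}\sigma_sh(y_s)|\lesssim\phi(n,L)$ (Alon et al., 2021).
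- **(K4)** For $K\ge2$ experts with losses in $[0,1]$, some algorithm has regret $\lesssim\sqrt{\Sigma\log K}+\log K$ on every sequence. Here $\Sigma$ is the sum over rounds of the variance of the loss under the algorithm's weights (Cesa-Bianchi et al., 2007).
- **(K5)** There is an absolute $c\in(0,1]$ such that, on any $n$ points, $\mathcal H$ contains a sup-norm $\alpha$-net of log-size $\lesssim d_{c\alpha}\log^2(2n/\alpha)$ (Alon et al., 1997). For any $\mathcal Z$-valued tree of depth $n$, there are at most $(2en/\alpha)^{L_\alpha}$ real-valued trees such that each $h$, along each path, is uniformly within $\alpha$ of one of them (Rakhlin et al., 2015).

**Duality.** Fix a law $Q$ of $\ell_{1:T}$, and let $P_t$ be the conditional law of $\ell_t$ given $\ell_{<t}$. For a sequence $g=(g_t)$ of possibly random functions, put
$$S_m(g)=\sum_{t\le m}\big(P_tg_t-g_t(\ell_t)\big).$$
We call $g$ *predictable* if $g_t$ is determined before $\ell_t$ is drawn.

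A deterministic algorithm is a table $p=(p_t(\ell_{<t}))$, and these tables form a compact convex set. Let $\mathcal Q$ be a convex set of laws, and let $\Psi(p,\ell_{1:T})$ be continuous and convex in $p$. Sion's minimax theorem gives
$$\min_p\sup_{Q\in\mathcal Q}\mathbf E_Q\Psi=\sup_{Q\in\mathcal Q}\min_p\mathbf E_Q\Psi.\tag{2}$$
Against a known $Q$, the player can choose $\hat h_t\in\arg\min_hP_th$. For all $m$ and $h$, this choice satisfies
$$\sum_{t\le m}\big(\hat h_t(\ell_t)-h(\ell_t)\big)\le S_m(h)-S_m(\hat h).\tag{3}$$
The process $S_m(\hat h)$ is a mean-zero martingale, and $\mathbf E\max_m|S_m(\hat h)|\le2\sqrt T$ by Doob's inequality.

Let $\mathcal Q_{T,C}$ be the convex hull of the laws produced by level-$C$ environments against deterministic algorithms. Each such law can be coupled with a random $\mathcal D$ and clean draws so that $\mathbf E\hat C\le C$ and $\ell'_t\sim\mathcal D$ given $(\mathcal D,\ell_{<t},\ell'_{<t})$.

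**Pools.** For $M\ge2$, we can generate $Q$ by drawing a *pool* $y_{t,1},\dots,y_{t,M}$ i.i.d. from $P_t$ and selecting $\ell_t$ uniformly from it. Let $\hat P_t$ be the empirical law of the pool, and define $\hat S_m$ with $\hat P_t$ in place of $P_t$. Given $\ell_{1:T}$, the unselected points of pool $t$ have law $P_t$. Hence, whenever $g$ and $m$ are determined by $\ell_{1:T}$,
$$\mathbf E\hat P_tg_t=\mathbf E\Big[\tfrac{M-1}MP_tg_t+\tfrac1Mg_t(\ell_t)\Big],\qquad\mathbf E\hat S_m(g)=\tfrac{M-1}M\,\mathbf ES_m(g).\tag{4}$$

The next four lemmas are proved in the appendix.

**Lemma 1.** Let $\mathcal G$ be a finite family of predictable sequences of $[-1,1]$-valued functions. For any random $g\in\mathcal G$, any random $m\le T$ and any $\eta>0$,
$$\mathbf ES_m(g)\le\frac{\log(e|\mathcal G|)}\eta+\eta e^\eta\,\mathbf E\sum_{t\le T}P_t|g_t|.$$
The same holds for $\hat S$ and $\hat P$, when $g_t$ is a function on the indices of pool $t$ that is determined before the selection.

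In Lemmas 2 and 3, $\mathcal Z$ is binary, $Q$ is arbitrary, and $h^*\in\mathcal H$ and $m\le T$ are any functions of $\ell_{1:T}$.

**Lemma 2.** Suppose that $g_t(z)\in[-1,1]$ is a fixed function of $z$, $h^*(z)$ and $(\ell_s,h^*(\ell_s))_{s<t}$. Let $M\ge2$ and $\Lambda=1+\log\sum_{k\le L}\binom{MT}k$. For every $\eta>0$,
$$\mathbf ES_m(g)\le\frac{2\Lambda}\eta+2\eta e^\eta\,\mathbf E\sum_{t\le T}\Big(P_t|g_t|+\frac{|g_t(\ell_t)|}M\Big).$$

**Lemma 3.** Let $F_t\subseteq\mathcal Z$ be predictable, and let $K=\mathbf E\sum_tP_t(F_t)$. Then $\mathbf ES_m\big((h^*\mathbb 1_{F_t})_t\big)\lesssim\phi(K+1,L)$.

The last lemma says that sets which were rare in one epoch remain rare in the next. Define epochs $I_k=\{2^k,\dots,2^{k+1}-1\}\cap[T]$ for $0\le k\le\log_2T$, and $I_{-1}=\emptyset$. Put $n_k(U)=\#\{t\in I_k:\ell_t\in U\}$.

Let $\mathcal U$ be a family of pairs $U^-\subseteq U^+$ of subsets of $\mathcal Z$. We say that it has *entropy* $H(n)$ if the following holds for every set $Y$ of at most $n$ points: some collection of at most $e^{H(n)}$ sets contains, for each pair, a set between $U^-\cap Y$ and $U^+\cap Y$. A single set $U$ is treated as the pair $(U,U)$.

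**Lemma 4.** Let $Q\in\mathcal Q_{T,C}$ and $\Gamma=\sum_k\min\{2^k,1+H(2^k)\}$. Let $U_t\in\mathcal U$ be random, with $n_{k-1}(U_t^+)\le b_k$ for $t\in I_k$, where the $b_k$ are constants. Then
$$\mathbf E\sum_tP_t(U_t^-)\le4\sum_kb_k+5C+6\Gamma.$$
If $U_t$ is constant on each epoch, the same bound holds for $\mathbf E\sum_t\mathbb 1[\ell_t\in U_t^-]$.

### 4.2 A maximal inequality for corrupted sequences

**Proposition 1.** For binary $\mathcal Z$ and every $Q\in\mathcal Q_{T,C}$,
$$\mathbf E\max_{0\le m\le T}\max_{h\in\mathcal H}S_m(h)\lesssim\sqrt{dT}+\phi(C,L).$$

*Proof.* Put $u=T/d$. The claim is trivial if $u<16$, so assume $u\ge16$. We may also assume $\sqrt{dT}\le C\le T$, by monotonicity in $C$. Let $(m,h^*)$ attain the maximum.

**Step 1: nets.** Let $J=\lceil\log_2u\rceil$, and let $\rho_j=T2^{-j}$ for $0\le j\le J$. Fix an expert $h_0$. For each $j$ and $k$, greedily build a maximal set of experts, starting from $h_0$, whose pairwise distances $n_{k-1}(\{h\ne h'\})$ exceed $\rho_j$. For $t\in I_k$, let $a_{j,t}$ be the first element of this net that is nearest to $h^*$. Then $a_{0,t}=h_0$, and $a_{j,t}$ depends on $h^*$ only through its values in the previous epoch.

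The net is $\{h_0\}$ when $2^k\le\rho_j$, which leaves at most $j$ epochs with a nontrivial net. Index the sequence $(a_{j,t})_t$ by its positions in these nets, reading an unused position as $h_0$. By (K1), it belongs to a fixed family of predictable sequences of log-size $O(d(j+1)^2)$.

Let $U_{j,t}=\{z:h^*(z)\ne a_{j,t}(z)\}$. For $t\in I_k$,
$$n_{k-1}(U_{j,t})\le b_{j,k}:=\min\{\rho_j,2^k\},\qquad\sum_kb_{j,k}\le(j+2)\rho_j.\tag{5}$$
By (K1), unions of $r$ sets of the form $\{h\ne h'\}$ have entropy at most $2rd\log(eu)$ for $n\le T$. For these unions,
$$\Gamma\lesssim rd\log^2u\lesssim\sqrt{dT}\le C\qquad\text{whenever }r\lesssim u^{1/3}.\tag{6}$$
Lemma 4 with $r=1$ therefore gives
$$\mathbf E\sum_t\big(P_t(U_{j,t})+\mathbb 1[\ell_t\in U_{j,t}]\big)\lesssim(j+1)\rho_j+C.\tag{7}$$
This bound stops decreasing at $C$, so it is not enough for chaining.

**Step 2: marking.** Let $j_0=\lceil2\log_2(T/C)\rceil\le J$ and $r_j=\lceil2^{j/3}\rceil$. Define the predictable objects
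$$w_{j,t}(z)=\Pr[z\in U_{j,t}\mid\ell_{<t}],\qquad W_t=\sum_{j=j_0}^Jr_jw_{j,t},\qquad F_t=\{z:W_t(z)>1\}.$$
The marked set is $F_t$. We claim that
$$\mathbf E\sum_tP_t\min\{1,W_t\}\lesssim C.\tag{8}$$

Given $\ell_{<t}$, draw $r_j$ copies of $U_{j,t}$ from its conditional law for each $j\ge j_0$, all independently. Let $\tilde U_t$ be their union. For every $z$,
$$\Pr[z\in\tilde U_t\mid\ell_{<t}]=1-\prod_{j=j_0}^J(1-w_{j,t}(z))^{r_j}\ge1-e^{-W_t(z)}\ge\tfrac12\min\{1,W_t(z)\}.$$
The union has $\sum_jr_j\lesssim u^{1/3}$ members, so (6) applies. For $t\in I_k$, each copy satisfies (5). Thus $n_{k-1}(\tilde U_t)\le b_k:=\sum_{j\ge j_0}r_jb_{j,k}$, and
$$\sum_kb_k\lesssim T\sum_{j\ge j_0}(j+2)2^{-2j/3}\lesssim T2^{-j_0/2}\le C.$$
Lemma 4 applied to $\tilde U_t$ proves (8).

**Step 3: variance outside the marked sets.** Put
$$v_j=\mathbf E\sum_tP_t(U_{j,t}\setminus F_t)=\mathbf E\sum_tP_t(w_{j,t}\mathbb 1_{F_t^c}).$$
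For $j\ge j_0$ we have $w_{j,t}\mathbb 1_{F_t^c}\le\min\{1,W_t\}/r_j$, so (8) gives $v_j\lesssim C2^{-j/3}$. For $j<j_0$ we have $C\le T2^{-j/2}$ and use (7). Together,
$$v_j\lesssim T2^{-j/3}\quad(0\le j\le J),\qquad v_J\lesssim Cu^{-1/3}.\tag{9}$$

**Step 4: chaining.** In round $t$, write
$$h^*=h^*\mathbb 1_{F_t}+h_0\mathbb 1_{F_t^c}+\sum_{j<J}(a_{j+1,t}-a_{j,t})\mathbb 1_{F_t^c}+(h^*-a_{J,t})\mathbb 1_{F_t^c}.$$
We bound the contribution of each term to $\mathbf ES_m(h^*)$.

The first term contributes $O(\phi(C,L))$, by Lemma 3 and (8). The second is predictable and contributes at most $2\sqrt T$.

For the $j$th link, apply Lemma 1 with $\eta=2^{j/6}/\sqrt u\le1$. By (9), its contribution is
$$\lesssim\frac{d(j+1)^2}\eta+\eta(v_j+v_{j+1})\lesssim\sqrt{dT}\,(j+1)^22^{-j/6}.$$
These bounds sum to $O(\sqrt{dT})$.

For the last term, suppose first that $C\le L$. Then (7) bounds its contribution by $O(d\log u+C)=O(\phi(C,L))$. If $C>L$, apply Lemma 2 with
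$$M=\lceil u\rceil,\qquad\eta=\tfrac16\sqrt{L/C}\,\log u.$$
Since $d\le L\le T$, we have $\Lambda\le1+L\log(eMT/L)\lesssim L\log u$. Moreover, $e^\eta\le u^{1/6}$ and $T/M\le d\le Cu^{-1/2}$. By (9), the contribution is
$$\lesssim\sqrt{LC}+\sqrt{L/C}\,(\log u)\,u^{1/6}\cdot Cu^{-1/3}\lesssim\sqrt{LC}.\qquad\square$$

### 4.3 Tight regret bound for binary losses

**Theorem 1.** For every binary $\mathcal Z$, there is an algorithm depending only on $\mathcal Z$ such that, for all $T$ and every level-$C$ environment,
$$R_T\lesssim\phi(T,d)+\phi(C,L).\tag{10}$$
If $\mathcal D$ has gap $\Delta$, the same algorithm satisfies
$$R_T\lesssim\frac d\Delta+\sqrt{\frac{dC}\Delta}+\phi(C,L).\tag{11}$$

*Proof.* Apply (2) at horizon $n$ to the convex payoff $\max_{0\le m\le n}\mathrm{Reg}_m$. By (3) and Proposition 1, there are an absolute $c_0\ge1$ and algorithms $\mathcal B(n,C)$ with
$$\mathbf E\max_{0\le m\le n}\mathrm{Reg}_m\le c_0\big(\sqrt{dn}+\phi(C,L)\big)\qquad\text{for all }Q\in\mathcal Q_{n,C}.\tag{12}$$

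Let $x_i=2^i\sqrt d$, and define $C_i$ by $\phi(C_i,L)=x_i$. A *leader* is an expert of least total loss over all rounds so far. The algorithm runs in stages $i=0,1,\dots$, each with two parts.

1. Run a fresh copy of $\mathcal B(4^i,C_i)$ for $4^i$ rounds. Abort as soon as the regret within this run exceeds $16c_0x_i$.
2. Choose a current leader, and play it until it is no longer a leader.

Part 1 increases the overall regret by at most its own regret, which is at most $16c_0x_i+1$. Part 2 increases it by at most $1$. Hence $\mathrm{Reg}_T\lesssim x_\nu$, where $\nu$ is the stage containing round $T$.

Let $\tau$ be the last round up to $T$ in which some expert ceases to be a leader, or $0$ if there is none. Let
$$\kappa=\min\{i:4^i\ge\tau\text{ and }C_i\ge\hat C\}.$$
By minimality, $x_\kappa\lesssim\sqrt{d(1+\tau)}+\phi(\hat C,L)$.

Say that stage $i$ *fails* if its run is aborted by round $T$ and contains at most $C_i$ corrupted rounds. Given the history at the start of the stage, this has probability at most $1/8$. To see this, modify the adversary to stop corrupting after $\lfloor C_i\rfloor$ corruptions, after an abort, or after round $T$, and let the run continue for $4^i$ rounds. The resulting law is in $\mathcal Q_{4^i,C_i}$, and a failing run is unchanged up to its abort. Markov's inequality and (12) give the claim.

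Suppose that $\nu\ge i+1$ and $\kappa\le i$. Then part 2 of stage $i$ ended by round $\tau\le4^i$, so part 1 was aborted. Since $\hat C\le C_i$, the stage failed. Therefore
$$\Pr[\nu\ge i+1]\le\Pr[\kappa>i]+\tfrac18\Pr[\nu\ge i].$$
Multiply by $2^{i+1}$ and sum over $i$. The finite sum $G=\sum_{i\ge0}2^i\Pr[\nu\ge i]$ satisfies $G\le1+2\,\mathbf E2^\kappa+G/4$. Thus $\mathbf E2^\nu\le G\lesssim\mathbf E2^\kappa$, and Jensen's inequality gives
$$R_T\lesssim\sqrt{d(1+\mathbf E\tau)}+\phi(C,L).\tag{13}$$
Since $\tau\le T$ and $R_T\le T$, this proves (10).

Now assume gap $\Delta$. Let $Y_t=\max_h|\sum_{s\le t}(h(\ell'_s)-\mathcal Dh)|$, and let $\tau_0$ be the last $t$ with $Y_t>\Delta t/4$, or $0$ if there is none. For $t>\tau_0$, every other expert trails $h^\circ$ by at least $\Delta t/2-2\hat C$. Hence
$$\tau\le1+\tau_0+4\hat C/\Delta.$$
The process $Y_t$ is a submartingale, and $\mathbf EY_n^4\lesssim(dn)^2$ by (K1) and the bounded-differences inequality. Doob's inequality gives
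$$\Pr[n\le\tau_0<2n]\lesssim\min\big\{1,\,(d/(\Delta^2n))^2\big\}.$$
Summing over powers of two yields $\mathbf E\tau_0\lesssim d/\Delta^2$. Substitution in (13) proves (11). $\square$

**Remark 2.** Proposition 1 uses the corruption level only through Lemma 4, applied to sets invariant under $z\mapsto\mathbf 1-z$. So (10) remains true if only rounds with $\ell_t\notin\{\ell'_t,\mathbf 1-\ell'_t\}$ count as corrupted. In classification, all labels may then be adversarial, and $C$ counts only replaced features.

### 4.4 Regret bound under a margin condition

A rich class often has many nearly optimal experts and hence a tiny gap. A margin is enough to obtain (11) up to logarithms.

**Theorem 2.** Let $\mathcal Z$ be binary and $D=d\log^2(2T)$. There is an algorithm depending only on $\mathcal Z$ and $T$ such that, in every level-$C$ environment with margin $\Delta$,
$$R_T\lesssim\frac D\Delta+\sqrt{\frac{DC}\Delta}+\phi\big(C,L\log(2T)\big).$$

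*Proof.* Use the nets of Step 1 with radius zero. By (K1), they give a family $\mathcal A$ of predictable sequences of experts with $\log|\mathcal A|\lesssim D$. For each $h$, some $a^h\in\mathcal A$ agrees with $h$, in every epoch, on the data of the previous epoch. Lemma 4 with $b_k=0$ shows that
$$\xi:=\max_h\sum_t|h-a^h_t|(\ell_t)\qquad\text{satisfies}\qquad\mathbf E\xi\lesssim C+D.$$

Let $\Lambda=1+L\log(1+2T)$. We claim that, for each $a\in\mathcal A$ and $\eta\in(0,1]$, some algorithm has total loss at most
$$\min_h\sum_t\big(h(\ell_t)+18\eta\,|h-a_t|(\ell_t)\big)+122\Lambda/\eta\tag{14}$$
on every sequence.

Fix any law $Q$, let $h^*$ attain the minimum in (14), and set $g_t=h^*-a_t$. Write $v=\mathbf E\sum_tP_t|g_t|$ and $n=\mathbf E\sum_t|g_t(\ell_t)|$. Lemma 2 for $|g|$, with $M=2$ and parameter $1/5$, gives
$$v-n\le10\Lambda+\tfrac12(v+n/2).$$
Thus $v+n/2\le20\Lambda+3n$. Since $a$ is predictable, Lemma 2 for $g$ now gives
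$$\mathbf ES_T(h^*)=\mathbf ES_T(g)\le2\Lambda/\eta+6\eta(20\Lambda+3n)\le122\Lambda/\eta+18\eta n.$$
The claim follows from (3) and (2), with $\mathcal Q$ the set of all laws.

Take as base algorithms all $a\in\mathcal A$, together with the algorithms in (14) for $\eta=2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. The log of their number is $O(D)$. The best of them has regret $O(\phi(\xi,\Lambda))$: use $a^h$ for the best expert $h$ if $\xi\le\Lambda$, and use (14) with $\eta\asymp\sqrt{\Lambda/\xi}$ otherwise. Its loss is also at most $\sum_th^\circ(\ell_t)+\xi$.

Combine the base algorithms by (K4). Let $p_t$ be the resulting mixture over experts, and let $r$ be its expected regret against the best base algorithm. A variance is at most the second moment about $h^\circ(\ell_t)$, so
$$\Sigma\le\sum_t\sum_hp_{th}\,|h-h^\circ|(\ell_t).$$
Pass to the clean losses, apply the margin condition, and pass back. This yields
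$$\mathbf E\Sigma\le C+\frac1\Delta\mathbf E\sum_t\big(\ell_t'^\top p_t-h^\circ(\ell'_t)\big)\le C+\frac{r+\mathbf E\xi+2C}\Delta.$$
If $r>0$, then (K4) gives $r\lesssim D+\sqrt{D(r+C+D)/\Delta}$. Hence $r\lesssim D/\Delta+\sqrt{DC/\Delta}$ in all cases. Adding $\mathbf E\phi(\xi,\Lambda)\lesssim\phi(C,\Lambda)+D$ completes the proof. $\square$

### 4.5 Regret bound for real-valued losses

Define
$$A_T=\sup_{\alpha>0}\alpha\,\phi(T,d_\alpha),\qquad B_C=\sup_{\alpha>0}\alpha\,\phi(C,L_\alpha).$$

**Theorem 3.** For every $\mathcal Z$, we have $V(T,C)\lesssim(1+A_T+B_C)\log^{5/2}(2T)$.

*Proof.* Fix $Q\in\mathcal Q_{T,C}$, and let $h^*$ be the best expert in hindsight. By (2), (3) and (4), it suffices to bound $\mathbf E\hat S_T(h^*)$ for pools of size two. Draw the pools in advance for every possible history of selections. This produces two $\mathcal Z$-valued trees, and the selections follow a uniformly random path.

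We use the following consequence of Lemma 1. Suppose that $g$ belongs to a predictable family of log-size at most $H$ whose members are bounded by $\beta$. If $g$ is nonzero on at most $s$ pool points in expectation, then
$$\mathbf E\hat S_T(g)\lesssim\beta\,\phi(s,H).\tag{15}$$
Indeed, the mean is zero for a singleton family, and the bound is trivial if $s\le H$. Otherwise apply the lemma to $g/\beta$ with $\eta=\sqrt{H/s}$.

Put $\lambda=\log(2T)$ and $J=\lceil\log_2T\rceil$. For $0\le j\le J$, let $\alpha_j=2^{-j}$ and $D_j=d_{c\alpha_j}\lambda^3$. By (K5), we have two approximations of $h^*$ at scale $\alpha_j$.

- The sequence $a_j$ uses, in each epoch, an element of a sup-norm net that is within $\alpha_j$ of $h^*$ on the previous epoch. It belongs to a predictable family of log-size $O(D_j)$. We take $a_0=h_0$, a fixed expert.
- The sequence $b_j$ comes from covers of the two trees and is within $\alpha_j$ of $h^*$ at every realized pool point. It belongs to a predictable family of log-size $O(L_{\alpha_j}\lambda)$.

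Call a pool point *bad at scale $j$* if $|h^*-a_j|>5\alpha_j$ there. Apply Lemma 4 to the pairs
$$U^-=\{|h-h'|>5\alpha_j\},\qquad U^+=\{|h-h'|>\alpha_j\}.$$
On any sample, replacing $h,h'$ by net elements and thresholding at $3\alpha_j$ gives an intermediate set. So $\Gamma\lesssim\min\{T,\lambda+D_j\}$. The relevant sets $U^+$ contain no point of the previous epoch. By Lemma 4 and (4), the expected number of bad points is $O(C+\lambda+\min\{T,D_j\})$.

At each pool point, let $f_j=a_j$ if $|a_j-b_j|\le6\alpha_j$, and let $f_j=b_j$ otherwise. Then $|f_j-h^*|\le7\alpha_j$ everywhere, and $f_j=a_j$ at points that are not bad. In particular, $f_0=h_0$.

Let $g_j$ be $a_j-a_{j-1}$ clipped to $[-21\alpha_j,21\alpha_j]$, and let $g'_j=f_j-f_{j-1}-g_j$. Then $|g'_j|\le42\alpha_j$, and $g'_j$ vanishes unless the point is bad at scale $j$ or $j-1$. Since $d_\alpha\le L_\alpha$, the sequence $g'_j$ belongs to a predictable family of log-size $O(L_{c\alpha_j}\lambda^3)$. Using (15) and $\min\{T,D_j\}\le\phi(T,D_j)$, we get
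$$\mathbf E\hat S_T(g_j+g'_j)\lesssim\alpha_j\Big(\phi(T,D_j)+\phi(C,L_{c\alpha_j}\lambda^3)+\lambda\Big)\lesssim\lambda^{3/2}(A_T+B_C)+\alpha_j\lambda.$$
Sum over $1\le j\le J$. The term $h_0$ has mean zero, and $h^*-f_J$ contributes $O(1)$. $\square$

## 5 Regret lower bound

The lower bounds combine standard random-label constructions (Ben-David et al., 2009) with the attack of Ito (2021).

**Theorem 4.** Let $0\le C\le T$ be an integer.

(a) For every symmetric $\mathcal Z$,
$$V(T,C)\ge\max\{V(T,0),V(C,C)\},\qquad V(T,0)\gtrsim A_T,\qquad V(C,C)\gtrsim B_C.$$

(b) Let $\mathcal Z$ be binary and symmetric, $\Delta\le1/5$ and $T\ge25d$. For every algorithm, some level-$C$ environment with margin $\Delta$ gives
$$R_T\gtrsim\min\Big\{\sqrt{dT},\ \frac d\Delta+\sqrt{\frac{dC}\Delta}\Big\}+\phi(C,L).\tag{16}$$

(c) For all integers $2\le d\le L$, there is a binary symmetric $\mathcal Z$, with Littlestone dimension $L$ and VC dimension between $d$ and $d+2$, for which (b) holds with gap in place of margin.

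Part (c) uses the following known bound.

**Lemma 5** (Mourtada and Gaïffas, 2019, in the form of Ito, 2021, Lemma 2)**.** Consider $K\ge4$ experts with independent Bernoulli losses. Expert $\theta$ has mean $1/2-\varepsilon$ and the others have mean $1/2$, where $0<\varepsilon<1/4$. If $n\ge\log K/\varepsilon^2$, then for every algorithm there is a $\theta$ against which the expected $n$-round regret is at least $\log K/(256\varepsilon)$.

*Proof of Theorem 4.* Write $z^{+1}=z$ and $z^{-1}=\mathbf 1-z$, so that $h(z^\sigma)=\frac12+\sigma(h(z)-\frac12)$. If $\sigma$ is a fresh fair sign, any player has expected loss $1/2$.

**(a)** Clearly $V(T,C)\ge V(T,0)$. To compare with $V(C,C)$, play an adversarial game in the first $C$ rounds and take $\mathcal D$ uniform on $\{z,\mathbf 1-z\}$ for some $z$. The later rounds add zero expected regret against the best expert of the first $C$ rounds.

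For $V(T,0)$, take $q=\min\{T,d_\alpha\}\ge1$ shattered points $z_i$, with witnesses $s_i$. Draw $z_i^\sigma$ with $i$ and $\sigma$ uniform. Let $X_i$ be the sum of the signs drawn with index $i$. Some expert has total loss at most
$$\frac T2+\sum_i\Big(X_i\big(s_i-\tfrac12\big)-\frac\alpha2|X_i|\Big).\tag{17}$$
We have $\mathbf EX_i=0$, $\mathbf EX_i^2=T/q$ and $\mathbf EX_i^4\le4(T/q)^2$. Hölder's inequality gives $\mathbf E|X_i|\ge\frac12\sqrt{T/q}$. So the regret is $\gtrsim\alpha\sqrt{qT}=\alpha\phi(T,d_\alpha)$.

For $V(C,C)$, take a shattered tree of depth $q=\min\{C,L_\alpha\}\ge1$. At each node, play its point with $\lfloor C/q\rfloor$ fresh fair signs. Then descend along the sign opposite to that of their sum $X_i$, breaking ties arbitrarily. Fill any leftover rounds with fair signs. Each witness is fixed before its block, so the calculation in (17) gives expected regret at least $\frac\alpha2\sum_i\mathbf E|X_i|\gtrsim\alpha\phi(C,L_\alpha)$.

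**The loss set for (c).** Let $N=2^L$. Let $\mathcal Z$ consist of the binary vectors that are constant after the first $2^d$ coordinates, the indicators of intervals in $[N]$, and their complements. Binary search shows that the Littlestone dimension is $L$. The first $2^d$ experts shatter $d$ points. On any $q$ points there are at most $2^d+2q+1$ patterns, so the VC dimension is at most $d+2$.

For both (b) and (c), it suffices to force the two summands of (16) separately.

**The second summand.** The tree construction does not depend on the player. Hence some fixed sequence of $C$ vectors forces regret $\gtrsim\phi(C,L)$ against its best expert $h^\circ$. Use it for the first $C$ rounds. For (b), let $\mathcal D$ be a point mass at some $z$ with $h^\circ(z)=0$, which has margin $1$. For (c), let it be the point mass at the vector whose only zero is at $h^\circ$, which has gap $1$. The later rounds add nonnegative regret against $h^\circ$.

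**The first summand.** Let $k=d/16$ in (b) and $k=d\log2$ in (c). Set
$$n=\min\big\{T,\lfloor\max\{k/\Delta^2,\,C/\Delta\}\rfloor\big\},\qquad\varepsilon=\sqrt{k/n}.$$
The assumptions give $\varepsilon\le1/4$, with strict inequality in (c). We first find distributions $\mathcal D_{\theta,\varepsilon}$, one of which forces regret $\gtrsim\sqrt{dn}$ in $n$ rounds against its optimal expert.

For (c), use Lemma 5 on the first $2^d$ experts and give all other experts loss $1$.

For (b), take shattered points $z_1,\dots,z_d$ and $\theta\in\{\pm1\}^d$. Let $\mathcal D_{\theta,\varepsilon}$ draw $z_i^\sigma$ with $i$ uniform and $\mathbf E[\sigma\mid i]=\varepsilon\theta_i$. An expert $h_\theta$ with $h_\theta(z_i)=(1-\theta_i)/2$ is optimal, with margin $\varepsilon$. Flipping one coordinate of $\theta$ changes the $n$-round law by KL divergence at most $3n\varepsilon^2/d=3/16$, hence by total variation less than $1/2$. Averaged over $\theta$, each $p_t$ therefore puts expected weight at least $1/4$ on experts that disagree with $h_\theta$ at a given $z_i$. The average regret is at least $n\varepsilon/4\gtrsim\sqrt{dn}$.

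If $\varepsilon\ge\Delta$, use $\mathcal D_{\theta,\varepsilon}$ without corruption. Otherwise $n\le C/\Delta$. Take $\mathcal D=\mathcal D_{\theta,\Delta}$, which is within total variation $\Delta$ of $\mathcal D_{\theta,\varepsilon}$ and has the same optimal expert. A maximal coupling converts the first $n$ draws to $\mathcal D_{\theta,\varepsilon}$ with at most $n\Delta\le C$ expected corruptions. In both cases the later rounds add nonnegative expected regret against that expert. Finally, $\sqrt{dn}$ has the order of the first summand. $\square$

Combining Theorems 1, 3 and 4(a) gives the following characterization.

**Corollary 1.** Let $\mathcal Z$ be symmetric, and let $0\le C\le T$ be an integer. Then
$$\max\{V(T,0),V(C,C)\}\le V(T,C)\lesssim\big(1+V(T,0)+V(C,C)\big)\log^{5/2}(2T).$$
If $\mathcal Z$ is also binary, then, with absolute constants,
$$V(T,C)\asymp V(T,0)+V(C,C)\asymp\min\{T,\sqrt{dT}\}+\min\{C,\sqrt{LC}\}.$$

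## 6 Discussion

For symmetric binary problems, $C$ corrupted rounds hidden in an i.i.d. sequence cost as much, up to a constant, as a separate adversarial game of $C$ rounds. For $T\ge d$, the statistical rate $\sqrt{dT}$ survives exactly while $C=O(\max\{\sqrt{dT},dT/L\})$.

With a gap, the law is $R+\sqrt{CR}+V(C,C)$, where $R=d/\Delta$. The last term is dominated when $L\le d/\Delta$, which explains why it does not appear for unstructured experts. Theorems 1 and 4(c), with $d=2$, $L=T$ and $\Delta=1/5$, give a problem with $R=O(1)$ and corrupted regret $\Omega(C)$.

Three questions remain open. We do not know which logarithmic factors in Theorems 2 and 3 are necessary. We do not have an efficient algorithm attaining Theorem 1, even given an optimization oracle. Finally, Lemma 4 uses the fact that the adversary cannot see future clean draws, and we do not know whether the bound without logarithms holds against an adversary who can.

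## A Appendix

### A.1 Proof of Lemma 1

For $|x|\le1$ we have $e^{-\eta x}\le1-\eta x+\eta^2e^\eta|x|$. So, for each fixed $g\in\mathcal G$,
$$Z_m(g)=\exp\Big(\eta S_m(g)-\eta^2e^\eta\sum_{t\le m}P_t|g_t|\Big)$$
is a nonnegative supermartingale starting at $1$. Its average $\bar Z_m$ over $\mathcal G$ is one as well. Ville's inequality gives $\Pr[\max_m\bar Z_m\ge e^x]\le e^{-x}$, so $\mathbf E\log\max_m\bar Z_m\le1$. Since $Z_m(g)\le|\mathcal G|\bar Z_m$ for all $g$ and $m$, taking logarithms and expectations proves the claim. For pools, apply the same argument to the uniformly selected index. $\square$

### A.2 Proof of Lemma 2

Run each map from (K2) on the concatenated pools, a sequence of length $MT$. Each map labels pool $t$ and all earlier points before $\ell_t$ is selected. Substitute its labels for the values of $h^*$ in the definition of $g_t$. This gives a predictable family $\mathcal G$ with $\log(e|\mathcal G|)\le\Lambda$, and one member agrees with $g$ on every pool. Lemma 1 yields
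$$\mathbf E\hat S_m(g)\le\Lambda/\eta+\eta e^\eta\,\mathbf E\sum_t\hat P_t|g_t|.$$
Now use (4) and $M/(M-1)\le2$. $\square$

### A.3 Proof of Lemma 3

We first show that (K3) also holds for the maximum over partial sums. Let $B\asymp\phi(n,L)$, with $B\ge1$, be the bound in (K3). The process $Z_s=\max_h|\sum_{r\le s}\sigma_rh(y_r)|$ is a submartingale with increments at most $1$. By Doob's inequality, it reaches $2B$ within $n$ steps with probability at most $1/2$. Restarting the sums at each hitting time gives
$$\Pr\big[\max_{s\le n}Z_s\ge k(2B+1)\big]\le2^{-k}.$$
Hence $\mathbf E\max_{s\le n}Z_s\lesssim\phi(n,L)$.

Take pools of size two, and let the fair sign $\sigma_t$ record the selection. By (4),
$$\mathbf ES_m\big((h^*\mathbb 1_{F_t})_t\big)\le\sum_{i=1}^2\mathbf E\max_{m,h}\Big|\sum_{t\le m:\ y_{t,i}\in F_t}\sigma_th(y_{t,i})\Big|.$$
For each $i$, both the point and its inclusion are determined before the sign is drawn. The expected total number of included terms is $K$. Split them into consecutive groups of $n=\lfloor K\rfloor+1$ terms, and pad the last group with arbitrary points and fresh signs. Conditionally on the history at its start, each group contributes $O(\phi(n,L))$. The expected number of groups is at most $1+K/n\le2$. $\square$

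### A.4 Proof of Lemma 4

We begin with a double-sampling bound. Let $y_1,\dots,y_n,y'_1,\dots,y'_n$ be i.i.d., and put
$$X=\max_{U\in\mathcal U}\Big[\sum_i\mathbb 1_{U^-}(y'_i)-2\sum_i\mathbb 1_{U^+}(y_i)\Big]_+.$$
Condition on the unordered pairs $\{y_i,y'_i\}$, and replace each pair $(U^-,U^+)$ by an intermediate set $E$. This can only increase $X$. For fixed $E$, the terms $\mathbb 1_E(y'_i)-2\cdot\mathbb 1_E(y_i)$ are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, we get $\mathbf Ee^{X/3}\le1+e^{H(2n)}$. Therefore
$$\mathbf EX\le\min\{n,\ 3(1+H(2n))\}.\tag{18}$$

Epoch $0$ contributes at most $1$, which is the first term of $\Gamma$. Fix $k\ge1$ and put $n=2^{k-1}$. Let $n'_k$ count clean draws in epoch $k$, and let $c_k$ be the number of corrupted rounds in that epoch. Given $\mathcal D$, the clean draws are i.i.d. By Jensen's inequality, (18) also bounds the mean of
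$$X_k=\max_U\big[n\,\mathcal D(U^-)-2n'_{k-1}(U^+)\big]_+.$$

For $t\in I_k$, let $q_t$ be the conditional law of $U_t$ given $\ell_{<t}$. Every $U$ in its support has $n_{k-1}(U^+)\le b_k$, and hence
$$\mathcal D(U^-)\le(2b_k+2c_{k-1}+X_k)/n.$$
Since $q_t$ is predictable and $\ell'_t\sim\mathcal D$ given $\mathcal D$ and the past,
$$\mathbf EP_t(U_t^-)=\mathbf E\sum_Uq_t(U)\,\mathbb 1[\ell_t\in U^-]\le\Pr[\ell_t\ne\ell'_t]+\mathbf E\sum_Uq_t(U)\,\mathcal D(U^-).$$
The at most $2n$ rounds of $I_k$ thus contribute at most
$$\mathbf E[c_k+4b_k+4c_{k-1}+2X_k].\tag{19}$$
Summing over $k$ and using (18) proves the first claim.

For the second claim, let $U$ be the value of $U_t$ on $I_k$. Then $n_k(U^-)\le c_k+n'_k(U^-)$. Extend the clean draws of $I_k$ to $2n$ draws if needed, and split them into two halves. The count of $U^-$ in each half is at most $2n'_{k-1}(U^+)$ plus a variable of the form $X$. Since $n'_{k-1}(U^+)\le b_k+c_{k-1}$, we obtain (19) with these two variables in place of $2X_k$. Summing over $k$ completes the proof. $\square$
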